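# Sliced-Wasserstein Estimation from Adaptive Projections: the Optimal Exponent for Measures on a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

With spherical harmonics as control variates, the Sliced-Wasserstein cost $\mathrm{SW}_p^p$ on $\mathbb R^d$ can be estimated from $n$ projections with error $n^{-1/2-1/(2(d-1))+o(1)}$. We determine how far this exponent can be raised for probability measures on the unit ball, with $d\ge2$ and $p\ge1$ fixed. We allow randomized methods that choose their directions adaptively and use the entire projected measures, and we count projections rather than running time. Every such method has worst-case error at least of order $n^{-1-\min\{p,3/2\}/(d-1)}(\log n)^{-1/2}$. Conversely, an unbiased estimate with a control variate built by adaptive tomography has error $\mathcal O(n^{-1-\min\{p,3/2\}/(d-1)})$, with an extra factor $\log n$ if $d=2$. The optimal exponent is thus more than twice that of Monte Carlo in every dimension, without any density or smoothness assumption.

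## 1. Introduction

The Sliced-Wasserstein (SW) distance of Rabin et al. (2012) compares two probability measures on $\mathbb R^d$ by averaging, over all directions, the transport cost between their one-dimensional projections. Each direction requires projecting and sorting the data. Numerical methods are therefore compared by the error they achieve with a given number $n$ of directions.

Plain Monte Carlo has error $n^{-1/2}$. Leluc et al. (2024) regress the integrand on spherical harmonics and prove that the resulting estimate, called SHCV, has error $n^{-1/2-1/(2(d-1))+o(1)}$ for any pair of measures with finite $p$-th moments. The only regularity they use is that the integrand is Lipschitz. That property alone cannot give more than $n^{-1/2-1/(d-1)}$ (Bakhvalov, 1959), and they observe that the integrand need not be continuously differentiable. Both exponents tend to $1/2$ as $d$ grows. This suggests that little can be gained over Monte Carlo for general measures.

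In this paper, we show that for measures on the unit ball the best exponent obtainable from $n$ adaptively chosen projections is
$$1+\frac{\min\{p,3/2\}}{d-1}.$$
The lower bound uses the control variates of SHCV as perturbations. Any combination $Y$ of them, suitably scaled, can be planted in a probability measure so that the projection along $\theta$ reveals only the number $Y(\theta)$. The upper bound keeps the projected measures, which quadrature rules compute and then discard, and uses them to reconstruct the two inputs.

**Related methods.** Other approaches to the SW integral use Gaussian approximations as control variates (Nguyen & Ho, 2024), nearest neighbors (Leluc et al., 2023), quasi-Monte Carlo (Nguyen et al., 2024), repulsive point processes (Petrovic et al., 2026) or spherical designs (Clément & Steinerberger, 2026). Sisouk et al. (2025) give a survey. To our knowledge, this literature contains no lower bound for arbitrary projection-based methods, and no rate for general measures whose exponent stays away from $1/2$ as $d$ grows.

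The closest follow-up to SHCV is Douzal et al. (2026). For even $p$ and Sobolev densities satisfying positivity and boundary conditions, they use the fact that the Radon transform gains $(d-1)/2$ derivatives (Natterer, 1986). Their minimax bounds concern the number of data points. We use the same smoothing, but our measures may be singular.

That finitely many projections control a measure through its moments is classical (Khalfin & Klebanov, 1994). Dossal et al. (2017) study the recovery of finitely supported measures from a few directions. Our reconstruction borrows the iterated control variates of Krieg (2019) and the dyadic search for heavy cells of Cormode & Muthukrishnan (2005). Its geometric input is a version of the Radon maximal inequality of Oberlin & Stein (1982). Our lower bound follows Bakhvalov's average-case method, with the classical device of a sum of squares vanishing at the nodes; see Vybíral (2020) for a related bound. The number $3/2$ is the $L_2$-smoothness of $|t|$, which plays the same role in zonoid approximation (Bourgain et al., 1989).

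**Contributions.** For measures on the unit ball and fixed $d\ge 2$, $p\ge1$, we prove the following.

- A lower bound for all nonlinear, adaptive and randomized estimates, even those that see the entire projected measures. A version holds for one fixed pair of measures along a subsequence of $n$ (Theorem 1).
- A guarantee for the adaptive reconstruction of an arbitrary measure, valid for all $p$ and all comparison measures (Theorem 2).
- An unbiased estimate that matches the lower bound within a factor $\sqrt{\log n}$ for $d\ge3$, and $(\log n)^{3/2}$ for $d=2$ (Theorem 3).

**Outline.** Section 2 defines the class of estimates. Section 3 studies a Monte Carlo form of backprojection, from which Section 4 builds our estimate. Section 5 states the error bounds and Section 6 concludes. The proofs are in the appendices.

**Notation.** Let $B$ be the closed unit ball of $\mathbb R^d$, $\mathcal P(B)$ the set of probability measures on $B$, and $\mathrm U$ the uniform distribution on $\mathbb S^{d-1}$. Throughout,
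$$s=\min\{p,3/2\}.$$
The positive constants $c,C$ depend only on $d$ and $p$ and may change from line to line. For $z\in\mathbb Z^d$, let $Q_z=z+[0,1)^d$. For a random number, sequence or function $X$, put $[\![X]\!]=(\mathbb E\|X\|_2^2)^{1/2}$.

For a finite signed measure $\sigma$, let $\sigma^\theta$ be its image under $x\mapsto\langle\theta,x\rangle$, and let $\hat\sigma(\xi)=\int e^{-i\langle\xi,x\rangle}\,\mathrm d\sigma(x)$. Integrable functions are identified with measures. With $c_d=|\mathbb S^{d-1}|/(2(2\pi)^d)$, we have
$$\widehat{\sigma^\theta}(\tau)=\hat\sigma(\tau\theta),\qquad \frac1{(2\pi)^d}\int H(\xi)\,\mathrm d\xi=c_d\int\!\!\int_{\mathbb R}H(\tau\theta)|\tau|^{d-1}\,\mathrm d\tau\,\mathrm{dU}(\theta).\tag{1}$$

## 2. Sliced-Wasserstein Distances and Projection-Based Estimates

The cost $\mathrm W_p^p(\alpha,\beta)$ between probability measures on $\mathbb R$ is the minimum of $\int|t-y|^p\,\mathrm d\pi(t,y)$ over their couplings $\pi$. It is convex in $\alpha$.

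**Definition 1 (Sliced-Wasserstein distance).** For $\mu,\nu\in\mathcal P(B)$, let
$$f_{\mu,\nu}(\theta)=\mathrm W_p^p(\mu^\theta,\nu^\theta),\qquad \mathrm{SW}_p^p(\mu,\nu)=\int f_{\mu,\nu}\,\mathrm{dU}.$$

**Definition 2 ($n$-projection estimate).** An $n$-projection estimate chooses directions $\theta_1,\dots,\theta_n$ in turn, observes the pair of measures $(\mu^{\theta_i},\nu^{\theta_i})$ after each choice, and returns a number $S_n$. Each choice, and the output, is a measurable function of the earlier observations and of a random seed.

**Remark 1 (Scope).** The observation at $\theta$ determines $f_{\mu,\nu}(\theta)$. Definition 2 therefore covers SHCV of any degree and every other method based on $n$ values of the integrand. It also covers methods that use means and covariances, since $d(d+1)/2$ further projections determine them.

## 3. Monte Carlo Backprojection with Control Variates

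**Filtered backprojection.** For real $u\in L_1\cap L_2(\mathbb R^d)$, let $\Pi u$ be the function with Fourier transform $\hat u\mathbf 1_B$, and set
$$F_\theta u(t)=c_d\int_{-1}^1\hat u(\tau\theta)e^{i\tau t}|\tau|^{d-1}\,\mathrm d\tau .$$
The real function $F_\theta u$ depends only on $u^\theta$. By (1), $\Pi u(x)=\int F_\theta u(\langle\theta,x\rangle)\,\mathrm{dU}(\theta)$.

**Control variate and importance sampling.** Suppose that $g=\Pi g$ is unknown and is to be estimated on a finite union $E$ of cubes $Q_z$. Suppose also that an approximation $u$ is available. Put
$$\lambda(\theta)=\int_{-2}^2|\widehat{\mathbf 1_E}(\tau\theta)|\,\mathrm d\tau,\qquad\bar\lambda=\int\lambda\,\mathrm{dU}.$$
Draw $\theta_1,\dots,\theta_M$ independently from $(\lambda/\bar\lambda)\,\mathrm{dU}$ and define
$$\mathrm{BP}(g;u,E,M)(x)=\mathbf 1_E(x)\Big[\Pi u(x)+\frac1M\sum_{i=1}^M\frac{\bar\lambda}{\lambda(\theta_i)}F_{\theta_i}(g-u)(\langle\theta_i,x\rangle)\Big].$$
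If $E$ is empty, set $\mathrm{BP}=0$. Let $\Lambda(K)=K^{1-1/d}$ for $d\ge3$ and $\Lambda(K)=\sqrt{K\log(2K)}$ for $d=2$.

**Lemma 1 (Variance).** *There is $C_\star=C_\star(d)$ such that, for real $g,u\in L_1\cap L_2$ with $g=\Pi g$ and every union $E$ of at most $K$ cubes $Q_z$, where $K\ge1$,*
$$[\![\mathrm{BP}(g;u,E,M)-g\mathbf 1_E]\!]^2\le C_\star\frac{\Lambda(K)}M\|g-u\|_2^2 .$$

About $K^{1-1/d}$ directions thus suffice to reduce the error on $K$ cells, wherever these cells lie.

## 4. Sliced-Wasserstein Estimate with Tomographic Control Variates

### 4.1. Moments and Smoothed Measures

Fix an integer $L\ge2$. Frequencies below $L$ are handled by deterministic directions.

**Lemma 2 (Low frequencies).** *There is a set $\Theta_L$ of at most $CL^{d-1}$ directions with the following property. If $\mu,\mu'\in\mathcal P(B)$ have the same projections along $\Theta_L$, then $|\hat\mu(\xi)-\hat\mu'(\xi)|\le2^{1-6L}$ for $\|\xi\|\le L$.*

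For higher frequencies, fix a Schwartz probability density $\eta$ such that $\hat\eta$ is supported in $B$ and $\eta\ge c_0>0$ on $[-1,1]^d$. For instance, take $\eta\propto u^2$, where $\hat u\ge0$ is smooth, even and supported in $B/(2\sqrt d)$. For $j\ge0$, let
$$R_j=2^jL,\qquad g_j[\sigma](x)=\int\eta(x-R_jy)\,\mathrm d\sigma(y).$$
The Fourier transform of $g_j[\sigma]$ is $\hat\eta(\xi)\hat\sigma(R_j\xi)$. Hence $g_j[\mu]=\Pi g_j[\mu]$, and $F_\theta g_j[\mu]$ can be computed from $\mu^\theta$.

Define the sequences on $\mathbb Z^d$
$$\kappa(z)=\sup_{z+[-1,1]^d}\eta,\qquad \mathrm{Av}(u)(z)=c_0^{-1}\int_{Q_z}u,$$
and the constants
$$A=2^d\|\kappa\|_1/c_0,\qquad C_1=\max\{\sqrt A,\|\kappa\|_1,\|\eta\|_2\},\qquad\delta=\frac{c_0}{40C_1}\le\frac1{40}.$$
The target accuracy at resolution $R_j$ is $a_j=L^{-d/2}2^{j/4}$. Let $J$ be the first index with $a_J\ge1$, and let $I_j=\lceil\log_2(1/a_j)\rceil$ for $j<J$.

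### 4.2. Tomographic Control Variate Estimate

The algorithm maintains approximate upper bounds $m_j(z)$ on the masses of the cells $Q_z/R_j$. As $\mu$ is positive, a bound for a cell is also a bound for its subcells. These bounds determine where, and along which directions, the next resolution is examined.

> **Algorithm 1: Reconstruction of $\mu\in\mathcal P(B)$, with parameter $L$**
>
> 1. Observe $\mu^\theta$ for $\theta\in\Theta_L$. Let $\mathcal M\subset\mathcal P(B)$ be the set of measures with these projections. Pick $\mu_0\in\mathcal M$ and set $m_0=\mathrm{Av}(g_0[\mu_0])$.
> 2. For $j=0,\dots,J-1$:
>    - Set $u_0=0$. For $i=1,\dots,I_j$, let $E_i$ be the union of the $Q_z$ with $(\kappa*m_j)(z)\ge4^{-i}$, and set $u_i=\mathrm{BP}(g_j[\mu];u_{i-1},E_i,M_i)$ with $M_i=\lceil C_\star\Lambda(A4^i)/\delta^2\rceil$ fresh directions.
>    - Set $\tilde g_j=u_{I_j}$. Let $m_j'$ be the $\ell_2$-projection of $\mathrm{Av}(\tilde g_j)$ onto $\mathcal C=\{y\ge0:\|y\|_1\le1/c_0\}$.
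>    - Set $m_{j+1}(z)=m_j'(\lfloor z/2\rfloor)$, with the floor taken coordinatewise.
> 3. Return a minimizer $\tilde\mu$ of $\sum_{j<J}2^{-j/2}\|g_j[\mu']-\tilde g_j\|_2$ over $\mu'\in\mathcal M$.

The set $\mathcal M$ is weakly compact and contains $\mu$, and the objective is weakly continuous. So a minimizer exists, and $\mu_0$ and $\tilde\mu$ can be selected measurably.

**Definition 3 (TCV).** For $n$ large enough, take the largest $L$ for which Algorithm 1 uses at most $n/3$ directions. Run it on $\mu$ and on $\nu$. Draw $n'=\lfloor n/3\rfloor$ fresh independent directions from $\mathrm U$ and set
$$\mathrm{TCV}_n=\mathrm{SW}_p^p(\tilde\mu,\tilde\nu)+\frac1{n'}\sum_{i=1}^{n'}\big(f_{\mu,\nu}-f_{\tilde\mu,\tilde\nu}\big)(\theta_i).$$

**Remark 2 (Complexity).** The first term involves only the reconstructed measures, so $\mathrm{TCV}_n$ is an $n$-projection estimate. We do not bound the cost of computing it.

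## 5. Theoretical Analysis

### 5.1. Elementary Properties

The exponent $s$ enters the upper bound through the smoothness of one-dimensional Kantorovich potentials.

**Lemma 3 (Stability).** *For probability measures $\alpha,\alpha',\beta$ on $[-1,1]$ and every $R>0$,*
$$|\mathrm W_p^p(\alpha,\beta)-\mathrm W_p^p(\alpha',\beta)|\le C\|\hat\alpha-\hat\alpha'\|_{L_2(|\tau|\le R)}+C\sum_{j\ge1}(2^jR)^{-s}\|\hat\alpha-\hat\alpha'\|_{L_2(2^{j-1}R<|\tau|\le2^jR)}.$$

Let $\mathcal Y_k\subset L_2(\mathrm U)$ be the space of real homogeneous polynomials of degree $k$, identified with their restrictions to the sphere. Its dimension is $N_k=\binom{k+d-1}{d-1}$. The space $\mathcal Y_{2\ell}$ is spanned by the constants and the SHCV control variates of degree at most $2\ell$.

**Proposition 1 (Spherical harmonics as perturbations).** *Let $\ell\ge1$, let $W$ be a smooth real function supported in $B$, and put $\sigma_Y=(-1)^\ell Y(\partial)W$ for $Y\in\mathcal Y_{2\ell}$. In particular $\sigma_1=(-\Delta)^\ell W$. Then $\sigma_Y$ is supported in $B$, has integral zero, and satisfies*
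$$\sigma_Y^\theta=Y(\theta)\,\sigma_1^\theta\qquad\text{for all }\theta\in\mathbb S^{d-1}.$$

Indeed, $\hat\sigma_Y(\tau\theta)=Y(\theta)\tau^{2\ell}\hat W(\tau\theta)$.

### 5.2. Asymptotic Error Bounds

**Theorem 1 (Lower bound).** *Let $d\ge2$, $p\ge1$ and $r_n=n^{-1-s/(d-1)}(\log n)^{-1/2}$.*

*(i) There are $c>0$ and $n_0$, depending only on $d$ and $p$, such that for $n\ge n_0$ and every $n$-projection estimate $S_n$, some $\mu,\nu\in\mathcal P(B)$ satisfy*
$$\mathbb P\big(|S_n-\mathrm{SW}_p^p(\mu,\nu)|\ge c\,r_n\big)\ge3/4 .$$

*(ii) For every sequence $(S_n)$ of $n$-projection estimates and every positive sequence $\delta_n\to0$, there is a single pair $\mu,\nu\in\mathcal P(B)$ with*
$$\limsup_{n\to\infty}\mathbb P\big(|S_n-\mathrm{SW}_p^p(\mu,\nu)|\ge\delta_nr_n\big)\ge3/4 .$$

Theorem 2 of Leluc et al. (2024) is a bound in probability for each fixed pair of measures. By part (ii), no bound of that form can hold with a rate $o(r_n)$, for any sequence of $n$-projection estimates.

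**Theorem 2 (Reconstruction).** *Algorithm 1 uses at most $CL^{d-1}$ directions if $d\ge3$, and at most $CL\sqrt{\log L}$ if $d=2$. For every $\mu\in\mathcal P(B)$ and $p\ge1$,*
$$\mathbb E\int\sup_{\nu\in\mathcal P(B)}|f_{\mu,\nu}-f_{\tilde\mu,\nu}|^2\,\mathrm{dU}\le CL^{-2s-(d-1)}.$$

The algorithm depends on neither $p$ nor $\nu$. When many pairwise distances are needed, each measure is reconstructed only once.

**Theorem 3 (Convergence rate).** *Let $d\ge2$, $p\ge1$ and $n\ge n_0(d)$. For all $\mu,\nu\in\mathcal P(B)$, the estimate $\mathrm{TCV}_n$ is unbiased and*
$$[\![\mathrm{TCV}_n-\mathrm{SW}_p^p(\mu,\nu)]\!]\le\begin{cases}Cn^{-1-s/(d-1)},&d\ge3,\\ Cn^{-1-s}\log n,&d=2.\end{cases}$$

For $p=2$, the exponents compare as follows.

| | General $d$ | $d=3$ | $d=10$ |
|---|---|---|---|
| Monte Carlo | $\frac12$ | $1/2$ | $1/2$ |
| SHCV bound of Leluc et al. (2024) | $\frac12+\frac1{2(d-1)}$ | $3/4$ | $5/9$ |
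| Optimal for Lipschitz integrands | $\frac12+\frac1{d-1}$ | $1$ | $11/18$ |
| Optimal for $n$-projection estimates on $\mathcal P(B)$ | $1+\frac3{2(d-1)}$ | $7/4$ | $7/6$ |

## 6. Conclusion

For measures on a ball in fixed dimension, the minimax error of estimating $\mathrm{SW}_p^p$ from $n$ adaptive projections is $n^{-1-\min\{p,3/2\}/(d-1)}$, up to logarithmic factors. The lower bound applies a fortiori to unbounded measures and to methods that see only values of the integrand. The upper bound uses bounded support and the projected measures themselves. Its constants depend on $d$, and we make no claim about its practical performance. Natural next questions are whether the logarithmic gap can be closed, and whether values of the integrand alone give the same exponent for $p=2$.

# Supplementary Material

Appendix A proves the upper bounds and Appendix B the lower bound. They are independent of each other.

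## A. Mathematical Proofs: Upper Bounds

### A.1. Proof of Lemma 1

The mean of $\mathrm{BP}$ is $\mathbf 1_E(\Pi u+\Pi(g-u))=g\mathbf 1_E$. Put $v_\theta=F_\theta(g-u)$. By Plancherel's theorem, (1), and $|\tau|^{2d-2}\le|\tau|^{d-1}$ on $[-1,1]$,
$$\int\|v_\theta\|_{L_2(\mathbb R)}^2\,\mathrm{dU}(\theta)\le2\pi c_d\|g-u\|_2^2 .$$
The Fourier transform of $v_\theta^2$ is supported in $[-2,2]$ and bounded by $\|v_\theta\|_2^2$. Fourier inversion gives
$$\int_Ev_\theta(\langle\theta,x\rangle)^2\,\mathrm dx=\frac1{2\pi}\int_{-2}^2\widehat{v_\theta^2}(\tau)\,\widehat{\mathbf 1_E}(-\tau\theta)\,\mathrm d\tau\le\frac{\lambda(\theta)}{2\pi}\|v_\theta\|_2^2 .$$
By independence, the mean squared error is at most
$$\frac1M\int\frac{\bar\lambda}{\lambda(\theta)}\cdot\frac{\lambda(\theta)}{2\pi}\|v_\theta\|_2^2\,\mathrm{dU}(\theta)\le\frac{c_d\bar\lambda}M\|g-u\|_2^2 .$$

By (1), $\bar\lambda=C\int_{\|\xi\|\le2}|\widehat{\mathbf 1_E}(\xi)|\,\|\xi\|^{1-d}\,\mathrm d\xi$. On $\|\xi\|\le K^{-1/d}$, use $|\widehat{\mathbf 1_E}|\le K$. Elsewhere, use Cauchy–Schwarz and $\|\widehat{\mathbf 1_E}\|_2\le C\sqrt K$. Then
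$$\bar\lambda\le CK^{1-1/d}+C\sqrt K\Big(\int_{K^{-1/d}}^2r^{1-d}\,\mathrm dr\Big)^{1/2}\le C\Lambda(K).\qquad\square$$

### A.2. Proof of Lemma 2

Point evaluations span the dual of $\mathcal Y_{6L}$. So there is a set $\Theta_L$ of $N_{6L}$ directions on which no nonzero element of $\mathcal Y_{6L}$ vanishes identically. Multiplying by $x_1^{6L-k}$ shows that the same holds for $\mathcal Y_k$ when $k\le6L$.

For such $k$, the polynomial $\theta\mapsto\int\langle\theta,x\rangle^k\,\mathrm d(\mu-\mu')(x)$ vanishes on $\Theta_L$, hence everywhere. For $\|\xi\|\le L$, Taylor's formula now gives
$$|\hat\mu(\xi)-\hat\mu'(\xi)|\le2L^{6L}/(6L)!\le2(e/6)^{6L}\le2^{1-6L}.\qquad\square$$

### A.3. Proof of Lemma 3

By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a continuous $\phi^*$ on $[-1,1]$ such that
$$\mathrm W_p^p(\alpha,\beta)=\int\phi\,\mathrm d\alpha+\int\phi^*\,\mathrm d\beta,\qquad\phi(t)=\min_{|y|\le1}\{|t-y|^p-\phi^*(y)\}.$$
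The same pair is admissible for $(\alpha',\beta)$, so $\mathrm W_p^p(\alpha,\beta)-\mathrm W_p^p(\alpha',\beta)\le\int\phi\,\mathrm d(\alpha-\alpha')$. The formula defines $\phi$ on all of $\mathbb R$. It is $C$-Lipschitz on $[-4,4]$, and we may assume $\phi(0)=0$. We claim that
$$\int_{-3}^3|\phi'(t+h)-\phi'(t)|^2\,\mathrm dt\le Ch^{2s-2},\qquad0<h\le1.\tag{2}$$

For $p=1$ this holds because $\phi'$ is bounded. For $p>1$, put $q(t)=|t|^p$ and let $T(t)$ attain the minimum defining $\phi(t)$. Strict convexity of $q$ makes $T$ nondecreasing, and $\phi'(t)=q'(t-T(t))$ wherever $\phi$ is differentiable. Since $q'$ is $(s-1)$-Hölder on bounded sets, the left side of (2) is at most
$$C\int_{-3}^3\big(h+T(t+h)-T(t)\big)^{2s-2}\,\mathrm dt .$$
We have $\int_{-3}^3(T(t+h)-T(t))\,\mathrm dt\le2h$ and $2s-2\le1$. Jensen's inequality gives (2).

Let $\Phi$ be $\phi$ times a fixed smooth cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Then $\|\Phi\|_2\le C$ and $\|\Phi'(\cdot+h)-\Phi'\|_2\le Ch^{s-1}$ for all $h>0$. Plancherel's theorem with $h=1/r$ yields $\|\hat\Phi\|_{L_2(r/2<|\tau|\le r)}\le Cr^{-s}$ for every $r>0$. In particular $\hat\Phi$ is integrable, and
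$$\int\phi\,\mathrm d(\alpha-\alpha')\le\frac1{2\pi}\int|\hat\Phi|\,|\hat\alpha-\hat\alpha'|\,\mathrm d\tau .$$
Apply Cauchy–Schwarz on each frequency band, then exchange $\alpha$ and $\alpha'$. $\square$

### A.4. Proof of Theorem 2

**Step 1: cell masses.** Let $x_j(z)=\mu(Q_z/R_j)$ and $\varepsilon_j=[\![(x_j-m_j)_+]\!]$. The definitions of $c_0$ and $\kappa$ give
$$c_0x_j(z)\le g_j[\mu]\le(\kappa*x_j)(z)\quad\text{on }Q_z.\tag{3}$$
In particular $x_j\le\mathrm{Av}(g_j[\mu])$. Also $\|\mathrm{Av}(u)\|_2\le\|u\|_2/c_0$ for every $u$. By Lemma 2 and Plancherel's theorem,
$$\varepsilon_0\le c_0^{-1}\|g_0[\mu-\mu_0]\|_2\le C2^{-6L}\le Ca_0 .$$
By construction, $m_j\ge0$ and $\|m_j\|_1\le2^d/c_0$. Hence $\|\kappa*m_j\|_1\le A$, and $E_i$ contains at most $A4^i$ cubes.

**Step 2: one resolution.** Fix $j<J$. Write $g=g_j[\mu]$, $I=I_j$ and $e_i=[\![g-u_i]\!]$. By (3), on $Q_z$ we have
$$0\le g\le(\kappa*m_j)(z)+\big(\kappa*(x_j-m_j)_+\big)(z).$$
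Outside $E_i$, the first term is below $4^{-i}$, and its sum over $z$ is at most $A$. Young's inequality bounds the second term. Thus $[\![g\mathbf 1_{E_i^c}]\!]\le C_1(2^{-i}+\varepsilon_j)$.

Lemma 1, applied conditionally on the earlier draws, gives
$$[\![u_i-g\mathbf 1_{E_i}]\!]\le\delta e_{i-1}.\tag{4}$$
Therefore $e_i\le\delta e_{i-1}+C_1(2^{-i}+\varepsilon_j)$. Since $e_0\le\|\eta\|_2\le C_1$ and $\delta\le1/4$, induction yields
$$e_i\le2C_1(2^{-i}+\varepsilon_j),\qquad0\le i\le I.\tag{5}$$

**Step 3: the next resolution.** The sequence $y=\mathrm{Av}(g\mathbf 1_{E_I})$ lies in the closed convex set $\mathcal C$, because $g$ is a probability density. Projection onto $\mathcal C$ is nonexpansive, so (4) and (5) give
$$[\![m_j'-y]\!]\le c_0^{-1}\delta e_{I-1}\le\tfrac1{10}(2^{-I}+\varepsilon_j).$$

If $Q_z\subset E_I$, then $x_j(z)\le y(z)$ by (3). Otherwise $m_j(z)<4^{-I}/c_0$, since $\kappa(0)\ge c_0$. The $\ell_2$-norm of $m_j$ over these other cubes is therefore at most $C2^{-I}$. Using $x_j\le(x_j-m_j)_++m_j$ there, we get $[\![(x_j-y)_+]\!]\le\varepsilon_j+C2^{-I}$. Consequently,
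$$[\![(x_j-m_j')_+]\!]\le1.1\,\varepsilon_j+Ca_j .$$

For nonnegative numbers $b_k$ and $m$, we have $\sum_k(b_k-m)_+\le(\sum_kb_k-m)_+$, and hence $\sum_k(b_k-m)_+^2\le(\sum_kb_k-m)_+^2$. Apply this to the masses of the $2^d$ subcells of each cell. It follows that $\varepsilon_{j+1}\le1.1\,\varepsilon_j+Ca_j$. Since $a_{j+1}/a_j=2^{1/4}>1.1$, we obtain $\varepsilon_j\le Ca_j$. By (5),
$$[\![g_j[\mu]-\tilde g_j]\!]\le Ca_j,\qquad j<J.\tag{6}$$

**Step 4: the reconstructed measure.** Put $\sigma=\mu-\tilde\mu$. As $\mu\in\mathcal M$, the choice of $\tilde\mu$ implies
$$\sum_{j<J}2^{-j/2}\|g_j[\sigma]\|_2\le2\sum_{j<J}2^{-j/2}\|g_j[\mu]-\tilde g_j\|_2 .$$
For $j\ge J$ we have $\|g_j[\sigma]\|_2\le2\|\eta\|_2\le Ca_j$. Together with (6), this shows that
$$X=\sum_{j\ge0}2^{-j/2}\|g_j[\sigma]\|_2\qquad\text{satisfies}\qquad[\![X]\!]\le CL^{-d/2}.$$

Choose $\rho\in(0,1]$ such that $|\hat\eta|\ge1/2$ on $\rho B$. Apply Lemma 3 to $\mu^\theta,\tilde\mu^\theta,\nu^\theta$ with $R=\rho L$. The resulting bound does not involve $\nu$. By Lemma 2, its first term is at most $C\sqrt L\,2^{-6L}$. For the other terms, (1) and Plancherel's theorem give
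$$\int\!\!\int_{\rho R_j/2<|\tau|\le\rho R_j}|\hat\sigma(\tau\theta)|^2\,\mathrm d\tau\,\mathrm{dU}\le CR_j^{1-d}\int_{\|\xi\|\le\rho R_j}|\hat\sigma|^2\le CR_j\|g_j[\sigma]\|_2^2 .$$
Since $s\ge1$, we have $R_j^{1/2-s}\le L^{1/2-s}2^{-j/2}$. Minkowski's inequality gives
$$\Big\|\sup_\nu|f_{\mu,\nu}-f_{\tilde\mu,\nu}|\Big\|_{L_2(\mathrm U)}\le C\sqrt L\,2^{-6L}+CL^{1/2-s}X .$$
The root mean square of the right side is at most $CL^{-s-(d-1)/2}$, as claimed.

**Step 5: number of directions.** Since $2^{I_j}\le2/a_j$, for $d\ge3$ the total is at most
$$|\Theta_L|+C\sum_{j<J}\sum_{i\le I_j}4^{i(1-1/d)}\le CL^{d-1}+C\sum_{j\ge0}(L^d2^{-j/2})^{1-1/d}\le CL^{d-1}.$$
For $d=2$, each term carries a further factor of at most $C\sqrt{\log L}$. $\square$

### A.5. Proof of Theorem 3

Given $\tilde\mu$ and $\tilde\nu$, the estimate is unbiased, with variance at most $\|f_{\mu,\nu}-f_{\tilde\mu,\tilde\nu}\|_{L_2(\mathrm U)}^2/n'$. Write
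$$f_{\mu,\nu}-f_{\tilde\mu,\tilde\nu}=(f_{\mu,\nu}-f_{\tilde\mu,\nu})+(f_{\nu,\tilde\mu}-f_{\tilde\nu,\tilde\mu})$$
and apply Theorem 2 to each part. The root mean squared error is at most $Cn^{-1/2}L^{-s-(d-1)/2}$. For $d\ge3$, we have $L\ge cn^{1/(d-1)}$. For $d=2$, we have $L\ge cn/\sqrt{\log n}$ and $s+1/2\le2$. $\square$

## B. Mathematical Proofs: Lower Bound

### B.1. A Compactly Supported Filter

Proposition 1 takes $2\ell$ derivatives. We need a function whose $\ell$-th Laplacian is nevertheless well localized, both in space and at frequencies of order $\ell$.

Fix a real radial Schwartz function $\zeta$ such that $\hat\zeta$ takes values in $[0,1]$, equals $1$ on $1\le\|\xi\|\le2$, and vanishes outside $1/2\le\|\xi\|\le3$. Write $\zeta_h=h^{-d}\zeta(\cdot/h)$.

**Lemma 4.** *There is $c_1=c_1(d)>0$ with the following property. For every large $\ell$ and $h=c_1/\ell$, there is a smooth real radial $w$, supported in $B/2$, such that $\psi=(-\Delta)^\ell w$ satisfies, for every $k\ge1$,*
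$$|\hat\psi(\xi)-\hat\zeta(h\xi)|\le C_kh^k(1+\|\xi\|)^{-k},\qquad\int(1+\|x\|)^k|\psi-\zeta_h|\,\mathrm dx\le C_kh^k .$$
*The constants $C_k$ depend only on $d$ and $k$.*

*Proof.* By dilating a convolution square, choose a smooth radial probability density $\chi$, supported in some ball $rB$, with $0\le\hat\chi\le1$ everywhere and $\hat\chi\le1/8$ on $\|\xi\|\ge1/2$. Set $c_1=1/(8r)$. We use a maximally flat polynomial, as in the filters of Daubechies (1988):
$$P(z)=\sum_{i=0}^\ell\binom{2\ell}iz^i(1-z)^{2\ell-i}=(1-z)^\ell P_1(z),\qquad\deg P_1\le\ell .$$
It satisfies $0\le P\le1$ on $[0,1]$, and $1-P(z)\le4^\ell z^\ell\le2^{-\ell}$ on $[0,1/8]$.

Let $\chi_h=h^{-d}\chi(\cdot/h)$. By the mean value property, the Newtonian potential of $\delta_0-\chi_h$ (logarithmic if $d=2$) vanishes outside $rhB$. Thus $1-\hat\chi(h\xi)=\|\xi\|^2\hat G(\xi)$ for a radial integrable $G$ supported in $rhB$. Also, $P_1(\hat\chi(h\xi))$ is the Fourier transform of a radial signed measure $\pi$ supported in $\ell rhB$.

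Let $\zeta_h^0$ be $\zeta_h$ times a fixed smooth radial cutoff, equal to $1$ near the origin and supported in $B/4$. Put $w=G^{*\ell}*\pi*\zeta_h^0$. Its support has radius at most $2\ell rh+1/4=1/2$, and
$$\hat\psi-\widehat{\zeta_h}=P(\hat\chi(h\,\cdot))\big(\widehat{\zeta_h^0}-\widehat{\zeta_h}\big)+\big(P(\hat\chi(h\,\cdot))-1\big)\widehat{\zeta_h}.$$
Each derivative of $\zeta_h^0-\zeta_h$ has $L_1$-norm $\mathcal O(h^k)$ for every $k$, which bounds the first term. The second term is at most $2^{-\ell}$ in modulus and is supported in $\|\xi\|\le3/h$. This proves the first estimate.

Fourier inversion then gives $\|\psi-\zeta_h\|_\infty=\mathcal O(h^k)$ for every $k$. The second estimate follows, because $\psi$ vanishes outside $B$ and $\zeta$ is a Schwartz function. $\square$

### B.2. The Hard Instances

Fix a unit vector $\mathrm e$ and write $\theta_{\mathrm e}=\langle\theta,\mathrm e\rangle$. Let $\Omega=\{\theta:|\theta_{\mathrm e}|\ge1/2\}$. Take the least $\ell$ with $N_\ell\ge2n/\mathrm U(\Omega)$, and put $N=N_{2\ell}$. Let $h,w,\psi$ be as in Lemma 4. Then $N\asymp n$ and $h\asymp n^{-1/(d-1)}$. From now on, $n$ is large in terms of $d$ and $p$.

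We define an even signed measure $\gamma$ and two scales $D$ and $H$.

- **Case I, $p\ge3/2$.** Let $\gamma=\delta_0$, $D=h^{-d/2}$ and $H=h$.
- **Case II, $1\le p<3/2$.** Fix a smooth even probability density $\omega$ supported in $[-1/4,1/4]$. Let $\gamma$ be the image of $\cos(t/h)\omega(t)\,\mathrm dt$ under $t\mapsto t\mathrm e$. Let $D=h^{-(d-1)/2}$ and $H=h^p$.

In Case II,
$$\hat\gamma(\tau\theta)=\tfrac12\hat\omega(\tau\theta_{\mathrm e}-1/h)+\tfrac12\hat\omega(\tau\theta_{\mathrm e}+1/h).\tag{7}$$
Put $\epsilon=1/(D\sqrt{\log n})$. In both cases $H/D=h^{s+(d-1)/2}$, so
$$\epsilon HN^{-1/2}\asymp r_n.\tag{8}$$

Apply Proposition 1 with $W=w*\gamma$. Every $\sigma_Y$ is even, and $\sigma_1=\psi*\gamma$. Lemma 4 gives $\|\sigma_1\|_1\le C$ and $\|\sigma_1\|_2\le CD$. For the second bound in Case II, note that (7) implies $\int_{\|\xi\|\le3/h}|\hat\gamma|^2\le Ch^{1-d}$.

Let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis of $\mathcal Y_{2\ell}$. Rotation invariance gives $\sum_i\varphi_i^2=N$ on the sphere. Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^N$, and set
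$$Z=N^{-1/2}\sum_i\Gamma_i\varphi_i,\qquad V(x)=N^{-1/2}\big(\sigma_{\varphi_i}(x)\big)_{i\le N}.$$
Then $\sigma_Z(x)=\langle\Gamma,V(x)\rangle$ and $\|\hat V(\xi)\|=|\hat\sigma_1(\xi)|$. Hence $\int\|V\|^2\le CD^2$, and $V$ is Lipschitz with constant $Ch^{-d-1}$.

Take an $h^{2d+1}$-net of $B$ of size polynomial in $n$. By a union bound, with probability at least $0.99$ we have $|\sigma_Z|\le C\sqrt{\log n}\,\|V\|$ on the net. By Markov's inequality, $\|\Gamma\|\le10\sqrt N$ with probability at least $0.99$. On the latter event, both $V$ and $\sigma_Z$ change by at most $1$ between a point of $B$ and its nearest net point. So for a suitable constant $C_0$, the set
$$\mathcal K=\big\{Y\in\mathcal Y_{2\ell}:\ \|Y\|_{L_2(\mathrm U)}\le10,\ \ |\sigma_Y|\le C_0\sqrt{\log n}\,(\|V\|+1)\text{ on }B\big\}$$
satisfies $\mathbb P(Z\in\mathcal K)\ge0.98$.

The even function $b=|\sigma_1|+C_0(\|V\|+1)/D$ has integral at most $C$ over $B$. Hence, for a constant $a=a(d)>0$, there is an even probability density $\beta\ge ab$ on $B$. For $Y\in\mathcal K$, define
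$$\mu_Y=\beta+a\,\sigma_{1+\epsilon Y},\qquad\nu=\begin{cases}\frac12(\delta_{\mathrm e}+\delta_{-\mathrm e})&\text{in Case I},\\ \beta&\text{in Case II}.\end{cases}$$
Since $|\sigma_{1+\epsilon Y}|\le b$, we have $\mu_Y\in\mathcal P(B)$. By Proposition 1,
$$\mu_Y^\theta=\beta^\theta+a(1+\epsilon Y(\theta))\,\sigma_1^\theta.\tag{9}$$
Write $\mathcal S(Y)=\mathrm{SW}_p^p(\mu_Y,\nu)$.

**Lemma 5 (Sensitivity).** *Let $v\in\mathcal Y_{2\ell}$ satisfy $0\le v\le1$ on the sphere and $\int_\Omega v\,\mathrm{dU}\ge\mathrm U(\Omega)/2$. If $t>0$ and both $Y$ and $Y+tv$ lie in $\mathcal K$, then*
$$\mathcal S(Y+tv)-\mathcal S(Y)\ge c\,t\,\epsilon H .$$

*Proof.* Let $\Psi_\theta(y)=\mathrm W_p^p(\beta^\theta+ay\sigma_1^\theta,\nu^\theta)$, on the interval of $y$ for which the first argument is nonnegative. By (9), $f_{\mu_Y,\nu}(\theta)=\Psi_\theta(1+\epsilon Y(\theta))$. Where $v(\theta)>0$, consider the difference quotient of $\Psi_\theta$ between $y=1+\epsilon Y(\theta)$ and $y'=y+\epsilon tv(\theta)$. It suffices to show that this quotient is at least $cH$ on $\Omega$, and at least $-o(H)$ elsewhere, uniformly as $n\to\infty$.

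*Case I.* An even density on $\mathbb R$ is optimally transported to $\nu^\theta$ by sending each point to the nearer of $\pm\theta_{\mathrm e}$. So $\Psi_\theta$ is affine. Since $\psi$ is radial with integral zero, the slope is
$$a\int\Big(\big||x_1|-|\theta_{\mathrm e}|\big|^p-|\theta_{\mathrm e}|^p\Big)\psi(x)\,\mathrm dx .$$
By Lemma 4, replacing $\psi$ with $\zeta_h$ changes this by $o(h)$. Now rescale by $h$. Since $|\cdot|^p$ is continuously differentiable and $\zeta$ is a Schwartz function, the slope equals
$$-ahp\,|\theta_{\mathrm e}|^{p-1}\int|x_1|\zeta(x)\,\mathrm dx+o(h),$$
uniformly in $\theta$. The identity $|u|=\pi^{-1}\int(1-\cos\tau u)\tau^{-2}\,\mathrm d\tau$ gives
$$\int|x_1|\zeta(x)\,\mathrm dx=-\frac1\pi\int\hat\zeta(\tau\mathrm e)\,\tau^{-2}\,\mathrm d\tau<0,$$
which settles this case.

*Case II.* The function $\Psi_\theta$ is convex and nonnegative, and $\Psi_\theta(0)=0$. We have $y\ge1/2$, because $\epsilon|Y(\theta)|\le10\epsilon\sqrt N\to0$. By convexity, the quotient is at least $\Psi_\theta(y)/y\ge0$.

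For $\theta\in\Omega$, put $\tau=1/(h|\theta_{\mathrm e}|)\in[1/h,2/h]$. Lemma 4 and (7) give $\hat\sigma_1(\tau\theta)=1/2+o(1)$, uniformly on $\Omega$. Test against the $1$-Lipschitz function $u\mapsto\cos(\tau u)/\tau$ and use $\mathrm W_p\ge\mathrm W_1$. This gives
$$\Psi_\theta(y)^{1/p}\ge ay\,\hat\sigma_1(\tau\theta)/\tau\ge ayh/8 .$$
Thus $\Psi_\theta(y)/y\ge ch^p$ on $\Omega$. $\square$

### B.3. Proof of Theorem 1(i)

Fix the random seed of $S_n$. Run the estimate with the answer at $\theta$ given by the right side of (9) for $Y=Z$, together with $\nu^\theta$. If that right side is not a probability measure, answer $(\beta^\theta,\nu^\theta)$ instead. When $Z\in\mathcal K$, this is a run on the pair $(\mu_Z,\nu)$. For every $Z$, the answer at $\theta$ is a function of $\theta$ and $Z(\theta)$.

Let $\theta_1,\dots,\theta_n$ be the chosen directions, and let $\mathcal T$ be the record of these directions and the values $Z(\theta_i)$. The elements of $\mathcal Y_\ell$ that vanish at every $\theta_i$ form a subspace with an orthonormal basis $q_1,\dots,q_k$, where $k\ge N_\ell-n$. Put
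$$v=N_\ell^{-1}\sum_{i\le k}q_i^2\in\mathcal Y_{2\ell}.$$
This polynomial is determined by $\mathcal T$ and vanishes at every $\theta_i$. Completing $(q_i)$ to an orthonormal basis of $\mathcal Y_\ell$ shows that $0\le v\le1$ on the sphere. Moreover, $\int(1-v)\,\mathrm{dU}\le n/N_\ell\le\mathrm U(\Omega)/2$. So Lemma 5 applies to $v$.

Let $\mathcal V_i$ be the subspace of $\mathcal Y_{2\ell}$ whose elements vanish at $\theta_1,\dots,\theta_i$. Given the first $i$ values of $Z$, its orthogonal projection onto $\mathcal V_i$ is centered Gaussian with covariance $N^{-1}\mathrm{Id}$, and its complementary component is determined. This follows by induction on $i$, since each new direction is fixed by the previous values. As $v\in\mathcal V_n$, we may write
$$Z=Z'+\frac{\Xi}{\sqrt N\,\|v\|_{L_2(\mathrm U)}}\,v,$$
where $\Xi$ is standard normal and independent of $(\mathcal T,Z')$.

Condition on $(\mathcal T,Z')$, which fixes $S_n$. We have $\|v\|_{L_2(\mathrm U)}\le1$. By Lemma 5 and (8), on the set of $\Xi$ for which $Z\in\mathcal K$, all difference quotients of $\Xi\mapsto\mathcal S(Z)$ are at least $c_2r_n$, for a constant $c_2>0$. The values of $\Xi$ for which
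$$Z\in\mathcal K\quad\text{and}\quad|S_n-\mathcal S(Z)|<c_2r_n/4$$
therefore lie in an interval of length $1/2$. Such an interval has Gaussian measure less than $1/5$. Averaging over $(\mathcal T,Z')$ and the seed gives
$$\mathbb P\big(|S_n-\mathcal S(Z)|\ge c_2r_n/4\ \big|\ Z\in\mathcal K\big)\ge1-\frac{0.2}{0.98}>\frac34.\tag{10}$$
Hence some $Y\in\mathcal K$ gives the required pair $(\mu_Y,\nu)$. $\square$

### B.4. Proof of Theorem 1(ii)

We superpose the instances of Section B.2 for budgets $n_1<n_2<\cdots$, chosen below. Let the $Z_k$ be independent Gaussian polynomials for these budgets, each conditioned on its set $\mathcal K$. Let $(\mu_k,\nu_k)$ be the resulting pairs.

In Case I, put $\mu=\sum_{k\ge1}2^{-k}\mu_k$ and keep the two-point measure $\nu$. In Case II, let $T_k(x)=2^{-k}(\mathrm e+x/20)$ and put
$$\mu=\sum_{k\ge1}2^{-k}(T_k)_\sharp\mu_k,\qquad\nu=\sum_{k\ge1}2^{-k}(T_k)_\sharp\nu_k .$$
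Fix $k$ and condition on all $Z_j$ with $j\ne k$. The observation at $\theta$ then depends on $Z_k$ only through $Z_k(\theta)$. We claim that Lemma 5 holds for $\mathrm{SW}_p^p(\mu,\nu)$ as a function of $Z_k$, with a constant and a threshold for $n_k$ that depend only on $k,d,p$.

In Case I the cost is linear in the even measure $\mu$, so the constant is simply multiplied by $2^{-k}$.

In Case II, first suppose $|\theta_{\mathrm e}|\ge1/4$. The balls $T_j(B)$ project onto disjoint intervals, and $\mu^\theta$ and $\nu^\theta$ give the same mass to each interval. Monotone transport preserves these intervals, so
$$f_{\mu,\nu}(\theta)=\sum_j2^{-j}(2^{-j}/20)^pf_{\mu_j,\nu_j}(\theta).$$
The lower bounds on the difference quotients in Lemma 5 thus persist, up to a factor depending on $k$ and $p$.

Now suppose $|\theta_{\mathrm e}|<1/4$, and let $h,\gamma,\psi,\sigma_1$ belong to the $k$-th instance. For $|\tau|\le3/h$, we have $|\tau\theta_{\mathrm e}\pm1/h|\ge1/(4h)$. By (7), $\hat\gamma(\tau\theta)$ is then smaller than any fixed power of $h$. For $|\tau|>3/h$, Lemma 4 bounds $\hat\psi(\tau\theta)$. Since $\sigma_1^\theta$ is supported in $[-1,1]$,
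$$\|\sigma_1^\theta\|_1\le\int|\hat\psi(\tau\theta)\hat\gamma(\tau\theta)|\,\mathrm d\tau\le Ch^2 .$$
By duality, $\mathrm W_p^p$ is $C$-Lipschitz in total variation for measures on $[-1,1]$. The difference quotients are therefore $\mathcal O(h^2)=o(h^p)$, uniformly in the other components. This proves the claim.

The proof of (10) now gives constants $c_k'>0$ such that, once $n_k$ is large enough, the error of $S_{n_k}$ is at least $c_k'r_{n_k}$ with probability at least $3/4$. This probability is over the seed and the random pair $(\mu,\nu)$. Choose $n_k$ also so large that $\delta_{n_k}\le c_k'$.

Let $\pi_k(\mu,\nu)$ be the probability, over the seed alone, that the error of $S_{n_k}$ is at least $\delta_{n_k}r_{n_k}$. Then $\mathbb E\pi_k\ge3/4$ for every $k$. The reverse Fatou lemma gives $\mathbb E\limsup_k\pi_k\ge3/4$. Hence some realization $(\mu,\nu)$ satisfies $\limsup_k\pi_k(\mu,\nu)\ge3/4$. $\square$
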